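# Equivariances Are Discoverable Exactly When They Compress: Sharp Thresholds for Random Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

A duality between symmetry and information parsimony has been proposed as a route to discovering channel equivariances. We prove an operational form of it for an agent that sees only a Poisson sample from a random $n\times n$ joint distribution. The weights of the distribution are bounded above and below, and are independent across the orbits of a hidden action of a group $G$. In the two settings below, at the critical scale of sample sizes, the best code is matched up to $o(n\log n)$ nats by one that names a subgroup's action and then exploits it. The optimal subgroup is what can be discovered.

For exact equivariances acting freely, with $|G|\to\infty$, we find a sharp all-or-nothing sample threshold. It passes from order $n^{3/2}\sqrt{\log n/|G|}$ for small groups to $2n\log n/I(X;Y)$ for transitive ones.

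For soft equivariances, we take a fixed group acting freely on inputs, and freely on outputs modulo a normal subgroup of invariances. We allow arbitrary stationary correlations along orbits. The discoverable transformations then form a subgroup, which grows along a chain at explicit critical sample sizes. Away from these sizes, a minimum description length rule recovers its orbits without being told the group, and no estimator finds any other element of $G$ on a positive fraction of inputs. The results concern sample size, and our estimators use exhaustive search.

## 1. Introduction

Charvin, Catenacci Volpi and Polani (2023) put forward a duality between structure and information. A symmetry should let an agent describe its environment more economically, and any such economy should be traceable to structure. Their Intertwining Information Bottleneck (IIB) expresses this for a known distribution $p(X,Y)$. At full resolution it clusters the pairs $(x,y)$ by the ratio $p(x,y)/(p(x)p(y))$, and for uniform $p(Y)$ this clustering characterises the equivariances of $p(Y|X)$. They asked whether compression could also *discover* equivariances, including approximate ones. A sequel reports nested approximate equivariances in numerical experiments (Charvin et al., 2024).

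An agent that has to discover a symmetry does not know $p$. It has a sample, and among the $(n!)^2$ pairs of permutations many will fit that sample by accident. Naming one of these pairs also takes about $2n\log n$ nats, a price that the IIB does not charge. We show that, for random channels with a hidden group action, charging this price makes the duality exact to leading order. One maximisation over subgroups determines both how much the sample can be compressed and which transformations can be found. For soft equivariances, it produces a hierarchy of subgroups indexed by the amount of data.

The closest sharp results that we know concern graph alignment. Wu, Xu and Yu (2022) found the threshold for matching two dense correlated graphs, and Vassaux and Massoulié (2025) found it for several equally correlated Gaussian graphs. Both transitions are all-or-nothing, a phenomenon also studied for discrete channels by Niles-Weed and Zadik (2021). In alignment, the copies to be matched are given separately. Here they are hidden inside one table, their strengths may differ, and in the exact case their number may be as large as $n$. In symmetry discovery, Soleymani et al. (2026) efficiently find an exact invariance group of bounded index in a known group. Our groups have index $e^{\Theta(n\log n)}$ among all pairs of permutations.

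From the alignment papers we borrow the idea of isolating the part of a competing solution that agrees with the truth, and of counting agreements along forests. We control the remaining part with a martingale identity that applies to any competitor making bounded predictions from its own orbits. The subgroups emerge from the principal lattice of partitions of Narayanan (1991), which Chan et al. (2016) used to cluster random variables.

**Assumptions and notations:** The sets $\mathcal X,\mathcal Y$ have $n$ elements, and the elements of $\mathcal Z:=\mathcal X\times\mathcal Y$ are called *cells*. A group acting on $\mathcal X$ and $\mathcal Y$ acts on cells by $g(x,y):=(gx,gy)$. Logarithms are natural, $D(\cdot\|\cdot)$ is the Kullback–Leibler divergence, and
$$V:=n\log n,\qquad \ell(r):=r\log r-r+1 .$$
Limits are taken as $n\to\infty$, and "w.h.p." means with probability tending to one. For random quantities, $o(\cdot)$ is meant in probability.

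## 2. The price of a symmetry and exact equivariances

**Definition 1.** Let $G$ be a group of order $m\ge2$ dividing $n$, with a distinguished normal subgroup $K$. An action of $G$ is *admissible* if it is free on $\mathcal X$ and every point of $\mathcal Y$ has stabiliser $K$. Fix $c_0>1$. Let $(\xi_g)_{g\in G}$ be a random vector in $[1/c_0,c_0]^G$ with $\mathbb E\xi_g=1$, such that $(\xi_{gh})_g$ has the same law for all $h\in G$. The *hidden action model* is generated as follows.

1. Draw $\alpha$ uniformly from the set $\mathcal A(G)$ of admissible actions.
2. In each orbit of cells, choose a cell $z$ and put $L(gz):=\xi_g$, using an independent copy of the vector for each orbit. Let $p:=L/\sum_zL(z)$.
3. Observe a Poisson process $\mathcal D$ on $\mathcal Z\times[0,s]$, where $s:=N/n^2$, with rate $L(z)$ at cell $z$.

The agent thus sees about $N$ independent draws from $p$, with uninformative time stamps. In both settings below, Hoeffding's inequality shows that w.h.p. all marginal probabilities are $(1+o(1))/n$. So $L$ is asymptotically the ratio by which the IIB clusters. If $\xi_g=\xi_e$ almost surely, then $g$ is an exact equivariance, and it is an invariance if also $g\in K$.

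Let $P$ be the law of $\mathcal D$, and let $Q$ be its law when $L\equiv1$. Then $D(P\|Q)$ is the largest expected number of nats that any code saves over the ideal code for independent uniform $X$ and $Y$.

One way to save is a two-part code (Rissanen, 1978): name the action of a subgroup $H$, then encode its orbits separately. Let $P_H$ and $Q_H$ be the two laws of the sample on one given $H$-orbit, and set
$$\mathrm{Gain}(H):=\frac{n^2}{|H|}D(P_H\|Q_H),\qquad \mathrm{Cost}(H):=\Big(2-\frac1{|H|}-\frac1{[H:H\cap K]}\Big)V .$$
The cost is the logarithm of the number of possible actions of $H$, up to $O(n)$. The duality that we prove is
$$D(P\|Q)=\max_{H\le G}\big[\mathrm{Gain}(H)-\mathrm{Cost}(H)\big]+o(V).\tag{1}$$

**Definition 2.** An action $(\gamma,z)\mapsto\gamma*z$ of a group $\Gamma$ *recovers* $H\le G$ if there is an isomorphism $\iota:H\to\Gamma$ such that
$$\max_{h\in H}\#\{z: hz\ne\iota(h)*z\}=o(n^2).$$

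We begin with exact equivariances, where all the $\xi_g$ equal one variable $\xi$. Let $j(v)$ be the divergence of the mixed Poisson law with random mean $v\xi$ from the Poisson law with mean $v$. Define $N_*$ by
$$\frac{n^2}{m}\,j\Big(\frac{mN_*}{n^2}\Big)=2n\log n.\tag{2}$$

**Theorem 3.** *Let $K=\{e\}$, and let all the $\xi_g$ equal a non-constant variable $\xi$ with a fixed law. Let $G$ range over any sequence of groups with $m\to\infty$, and let $N=\beta N_*$ for a fixed $\beta>0$.*

1. *The duality (1) holds.*
2. *If $\beta>1$, maximum likelihood over all groups of order $m$, and all their actions that are free on $\mathcal X$ and $\mathcal Y$, recovers $G$ w.h.p.*
3. *If $\beta<1$, every estimator that assigns to each cell $z$ a set $\hat O(z)$ of at most $m$ cells satisfies $\mathbb E\sum_z|\hat O(z)\cap Gz|=o(mn^2)$.*

*Moreover,*
$$N_*\sim2\sqrt{\frac{n^3\log n}{m\,\ell(\mathbb E\xi^2)}}\quad\text{if }\frac{m\log n}{n}\to0,\qquad N_*\sim\frac{2n\log n}{\mathbb E[\xi\log\xi]}\quad\text{if }\frac{m\log n}n\to\infty.\tag{3}$$

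**Proof.** See Appendix B. ∎

By the law of large numbers, $\mathbb E[\xi\log\xi]$ is the limit of $I(X;Y)$. A hidden group convolution, which is the case $m=n$, therefore becomes visible when $N\cdot I(X;Y)$ reaches the length of its description. The threshold depends on the group only through its order, and above it the group is identified up to isomorphism.

**Corollary 4.** *In Theorem 3, suppose that $\xi$ has a density. Then the IIB clustering at $\lambda=I(X;Y)$ is almost surely the partition into orbits. Hence $N_*$ is the sharp threshold for learning this clustering, in the sense of points 2 and 3.*

**Proof.** For fully supported $p$, the clusters are the level sets of $p(x,y)/(p(x)p(y))$ (Charvin et al., 2023, Appendix B). This ratio is constant on orbits. Equality of its values on two distinct orbits is a polynomial equation in the independent orbit weights. Setting the weight of one of these orbits to zero shows that the equation is not an identity. It thus has probability zero. ∎

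When $m=o(n/\log n)$, almost all orbits contain no sample point at the threshold. The clustering is then learned long before the ratios that define it can be estimated.

## 3. Discovery of soft equivariances

We now fix the group and let the weights vary along its orbits. Put
$$r_g:=\mathbb E[\xi_e\xi_g],\qquad w_g:=\ell(r_g)\ge0.$$
Since $\mathbb E(L(gz)-L(z))^2=2(r_e-r_g)$, the number $r_g$ measures how close $g$ is to an exact equivariance. This mean-square notion of softness differs from the stochastic $\lambda$-equivariances of Charvin et al. (2023), about which we make no claim. In our setting the sample size sets the resolution.

Write $N=\sqrt{2\theta n^3\log n}$, and define
$$\Phi_\theta(H):=\theta\sum_{h\in H}w_h-2+\frac1{|H|}+\frac1{[H:H\cap K]}.$$
We will see that this is the limit of $(\mathrm{Gain}(H)-\mathrm{Cost}(H))/V$. To find its maximiser from data, we use minimum description length with a slightly inflated penalty, as in Barron and Cover (1991).

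**Definition 5.** Fix an integer $M$ and $\eta>0$. A *candidate* consists of a group $\Gamma$ of order at most $M$ with a distinguished normal subgroup, an admissible action of $\Gamma$, and numbers $r'_\gamma\in[1/M,M]\cap n^{-1}\mathbb Z$ for $\gamma\in\Gamma$. It predicts the rate $f_t(z):=r'_\gamma$ if the orbit $\Gamma*z$ contains exactly one point before time $t$, located at $\gamma*z$. Otherwise it predicts $f_t(z):=1$. Its likelihood ratio is
$$\Lambda[f]:=\prod_{(z,t)\in\mathcal D}f_t(z)\;\exp\Big(-\sum_z\int_0^s(f_t(z)-1)\,dt\Big).\tag{4}$$
The *MDL rule* selects a candidate that maximises $\log\Lambda[f]-(1+\eta)\mathrm{Cost}(\Gamma)$.

**Theorem 6.** *Fix $G$, $K$, the law of $(\xi_g)$ and $\theta>0$.*

1. *The duality (1) holds, and $D(P\|Q)/V\to\max_H\Phi_\theta(H)$.*
2. *Outside at most $\log_2m$ critical values of $\theta$, the function $\Phi_\theta$ has a unique maximiser $H_\theta$. These subgroups are nested and grow with $\theta$.*

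*Suppose now that $\theta$ is not critical.*

3. *Let $M\ge\max(m,c_0)$, and let $\eta>0$ be fixed and small enough in terms of the model and $\theta$. Then w.h.p. the MDL rule returns a group with $|\Gamma|=|H_\theta|$ and $\Gamma*z=H_\theta z$ for all but $o(n^2)$ cells. If $H_\theta\cap K=\{e\}$, it recovers $H_\theta$.*
4. *Every estimator $\hat\sigma:\mathcal X\to\mathcal X$, even one that knows $G$, $K$ and the law of $(\xi_g)$, satisfies*
$$\mathbb E\,\#\{x:\hat\sigma(x)\in Gx\setminus H_\theta x\}=o(n).$$
*The same holds on $\mathcal Y$.*

**Proof.** See Appendix C. ∎

The elements whose mean-square error lies below a given tolerance need not be closed under composition. The discoverable elements are, however irregular the correlations. Exactness alone does not make an element discoverable: it must belong to the subgroup that gives the shortest code.

For example, let $G=\langle g\rangle$ have order four, with $K=\{e\}$, $g^2$ exact and $w_g>0$. If $w_g<w_{g^2}/4$, the agent finds $\langle g^2\rangle$ at $\theta=1/w_{g^2}$ and all of $G$ at $\theta=1/(4w_g)$. If $w_g>w_{g^2}/4$, the whole group appears at once, at
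$$\theta=\frac3{2(w_{g^2}+2w_g)}<\frac1{w_{g^2}}.$$
In this second case, the soft equivariances bring forward the discovery of the exact one.

If a fixed group is entirely exact and the weights are non-constant, there is a single transition. For $K=\{e\}$ it is given by the first formula in (3). For pure invariances, $K=G$, it needs $\sqrt2$ times fewer samples.

In this model, then, both directions of the duality hold. To leading order, every possible saving is achieved by naming a subgroup, and away from the thresholds that subgroup is the part of the symmetry that the sample reveals. We leave open general stabilisers, dependence between orbits, and what polynomial-time algorithms can achieve.

## Appendix A. Likelihood ratios and counting

**Notations.** We condition on the true action $\alpha$, except in Lemma 10 and in statements about the posterior. Its orbits are $O(z):=Gz$. A competing action $\alpha'$ of a group $\Gamma$ has orbits $O'(z):=\Gamma*z$. The symbol $\int$ without limits means $\sum_z\int_0^s dt$, and $k_z$ is the number of points at $z$. We put $u:=ms$. In both theorems, as we check below,
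$$N\min(u,1)\asymp V.\tag{5}$$
Positive constants $c,C$ may change from line to line. They do not depend on $n$ or on the small parameters $\delta,\varepsilon$. Terms $O(n)$ may depend on $\delta$.

### A.1. Predictors

A *predictor* is a process $f_t(z)$ that lies between two positive constants and depends only on points strictly before time $t$. It is *local* to a partition if $f_t(z)$ depends only on points in the block of $z$. For any predictor, (4) is a probability density with respect to $Q$, namely that of the point process with conditional rate $f$ (Brémaud, 1981, Chapter VI).

For $B\subseteq O(z)$, let $f^B_t(z)$ be the conditional mean of $L(z)$ given the points in $B$ before time $t$. A *block family* $\mathcal B$ is a family of disjoint sets of cells, each inside one orbit. Its predictor $f^{\mathcal B}$ equals $f^B$ on each $B\in\mathcal B$, and equals $1$ on uncovered cells. Then
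$$\Lambda_{\mathcal B}:=\Lambda[f^{\mathcal B}]=\prod_{B\in\mathcal B}\mathbb E_L\prod_{z\in B}L(z)^{k_z}e^{-s(L(z)-1)},$$
where $\mathbb E_L$ integrates over the prior with the counts fixed. Indeed, as functions of $s$, the logarithms of both sides have the same jumps and the same derivative between jumps.

For the family of $H$-orbits we write $f^H,\Lambda_H$, and for $H=G$ we write $f^\alpha,\Lambda_\alpha$. Thus $\Lambda_\alpha$ is the density of $\mathcal D$ given $\alpha$, and $\mathrm{Gain}(H)=\mathbb E\log\Lambda_H$.

Different orbits are independent. So if $B\subseteq O(z)$ and $F$ is a bounded function of the points in $B\cup O(z)^c$ before time $t$, then
$$\mathbb E[f^\alpha_t(z)F]=\mathbb E[f^B_t(z)F].\tag{6}$$
Since $f^\alpha$ is the conditional rate of $\mathcal D$, this gives
$$\mathbb E\log\Lambda_{\mathcal B}=\int\mathbb E\,\ell(f^{\mathcal B}).\tag{7}$$
For bounded $u$, Bayes' formula gives
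$$f^B_t(z)=\begin{cases}1+O(u)&\text{if $B$ has no point before }t,\\ r_g+O(u)&\text{if its only such point is at }gz.\end{cases}\tag{8}$$
For $gz\in B$, the second event has probability $t(1+O(u))$. Two or more points occur with probability $O(u^2)$. Hence, if $u\to0$, we have uniformly in $\mathcal B$
$$\mathbb E\log\Lambda_{\mathcal B}=\frac{s^2}2\sum_gw_g\,\#\{z:\ z,gz\text{ lie in one block}\}+o(V),\tag{9}$$
the error being $O(Nu^2)$.

**Lemma 7.** *For any predictors $f,f'$, there are nonnegative variables $W,W'$ of mean one such that*
$$\frac{\Lambda[f']}{\Lambda[f]}=We^S,\qquad S:=\int\frac{(f^\alpha-f)(f'-f)}f,$$
$$\sqrt{\frac{\Lambda[f']}{\Lambda[f]}}=W'e^{S'},\qquad S':=\int(f^\alpha-f)\big(\sqrt{f'/f}-1\big)-\frac12\int\big(\sqrt{f'}-\sqrt f\big)^2 .$$

**Proof.** Take $W:=\Lambda[f^\alpha f'/f]/\Lambda_\alpha$ and $W':=\Lambda[f^\alpha\sqrt{f'/f}]/\Lambda_\alpha$. Each is a probability density divided by the true density. The identities follow by substitution in (4). ∎

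**Lemma 8.** *Assume (5), and fix $\varepsilon>0$.*

1. *Suppose that $u\to0$, and that $F(\mathcal D)$ changes by $O(u)$ when a point is added. Then $\Pr(|F-\mathbb EF|>\varepsilon V)\le2e^{-c_\varepsilon N}$. Since $N/V\to\infty$, any $e^{O(V)}$ such functions, with a common constant in $O(u)$, are w.h.p. all within $o(V)$ of their means.*
2. *If $u$ is bounded, then $\Pr(|\log\Lambda_{\mathcal B}-\mathbb E\log\Lambda_{\mathcal B}|>\varepsilon V)\le2e^{-c_\varepsilon V}$ for every block family.*
3. *In all cases, $\operatorname{Var}(\log\Lambda_\alpha)=o(V^2)$.*

**Proof.** The number $k$ of points in an orbit is stochastically dominated by a Poisson variable of mean $c_0u$.

For point 1, reveal the $n^2/m$ orbits in turn. Each Doob martingale increment $Z$ satisfies $|Z|\le Cu(k+c_0u)$, with $k$ independent of the past. For $|\lambda|\le1/u$, the conditional mean of $Z^2e^{|\lambda Z|}$ is therefore $O(u^3)$. Using $e^x\le1+x+x^2e^{|x|}$, we obtain
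$$\log\mathbb Ee^{\lambda(F-\mathbb EF)}\le C\lambda^2u^3n^2/m=C\lambda^2u^2N.$$
As $V\asymp Nu$, Chernoff's bound with $|\lambda|$ a small multiple of $1/u$ proves the claim.

For point 2, let $J$ be the contribution of one orbit to $\log\Lambda_{\mathcal B}$. By (8), the predictor is $1+O(u)$ until the first point of that orbit. So $|J|\le C(u^2+uk+(k-1)_+)$, and $\mathbb E[J^2e^{|J|}]=O(u^2)$. The contributions are independent, and $u^2n^2/m=Nu\asymp V$. Chernoff's bound with a small constant parameter applies.

For point 3, the same estimate covers $u\le1$. For $u\ge1$, use $|J|\le C(k+u)$. In both cases the variance is $O(Nu)$. By (5) and $m\le n$, this is $O(V\log n)$. ∎

Point 1 applies to $S$ and $S'$ whenever $f,f'$ are local to partitions with blocks of size $O(m)$. An added point then changes the bounded integrand on $O(m)$ cells, for a time of at most $s$.

### A.2. Actions

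The free actions of a group of order $k$ on $n$ points are all conjugate, and there are $n!/(k^{n/k}(n/k)!)$ of them. Giving each $H\le G$ the distinguished subgroup $H\cap K$, we get
$$\log|\mathcal A(H)|=\mathrm{Cost}(H)+O(n).$$

**Lemma 9.** *Fix a forest with $k$ edges on $\mathcal X\sqcup\mathcal Y$, with no edge between the two sides. Orient each edge and label it by an element of $\Gamma$. The fraction of actions in $\mathcal A(\Gamma)$ under which each label maps the start of its edge to the end is at most $e^{2n}n^{-k}$.*

**Proof.** A uniform action is the conjugate of a fixed action by a uniform pair of permutations. Under the constraints, this pair is determined by its values at the $2n-k$ roots. The probability is thus at most $n^{2n-k}/(n!)^2$. ∎

Let $\bar\Lambda:=dP/dQ$, which is the average of $\Lambda_{\alpha'}$ over $\mathcal A(G)$.

**Lemma 10.** *For every $H\le G$, we have $D(P\|Q)\ge\mathrm{Gain}(H)-\mathrm{Cost}(H)-O(n)$, and w.h.p.*
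$$\log\bar\Lambda\ge\log\Lambda_H-\mathrm{Cost}(H)-o(V).$$
*Moreover, under (5), if $F_n\ge0$ is deterministic and $\log\bar\Lambda\le F_n+o(V)$ w.h.p., then $D(P\|Q)\le F_n+o(V)$.*

**Proof.** The restriction $\alpha|_H$ is uniform on $\mathcal A(H)$. Let $\Lambda^\circ$ be the density of $\mathcal D$ given this restriction, so that $\bar\Lambda\ge\Lambda^\circ/|\mathcal A(H)|$. The density $\Lambda_H$ depends on $\alpha$ only through $\alpha|_H$, so $\mathbb E[\Lambda_H/\Lambda^\circ]=1$. Jensen's and Markov's inequalities give the two lower bounds.

By (5), (7) and (8), $\mathrm{Gain}(G)=O(V)$. Lemma 8(3) then bounds $V^{-1}\log\Lambda_\alpha$ in $L^2$. Also, $\mathbb E[\bar\Lambda/\Lambda_\alpha]=1$ gives $\log(\bar\Lambda/\Lambda_\alpha)$ an exponential upper tail. Hence $V^{-1}(\log\bar\Lambda)_+$ is uniformly integrable, which proves the last claim. ∎

Suppose now that $|\Gamma|=m$ and that both actions are free on $\mathcal X$ and $\mathcal Y$. Let $a_{g\gamma}$ be the fraction of inputs with $gx=\gamma*x$, and let $b_{g\gamma}$ be the corresponding fraction of outputs. Freeness gives $\sum_\gamma a_{g\gamma}\le1$ and $\sum_\gamma b_{g\gamma}\le1$. Define
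$$\mathrm{ov}(\alpha'):=\frac1{mn^2}\sum_z|O(z)\cap O'(z)|=\frac1m\sum_{g,\gamma}a_{g\gamma}b_{g\gamma}.$$

**Lemma 11.** *If $\mathrm{ov}(\alpha')\ge1-\varepsilon$ with $0<\varepsilon<1/36$, there is an isomorphism $\iota:G\to\Gamma$ such that each $g$ differs from $\iota(g)$ on at most $12\varepsilon n^2$ cells.*

**Proof.** Measure the distance between two permutations of $\mathcal Z$ by the fraction of cells where they differ. This metric is bi-invariant, and distinct elements of a free action are at distance one.

Put $e_g:=1-\sum_\gamma a_{g\gamma}b_{g\gamma}$. Some $\gamma$ has $a_{g\gamma}\ge1-e_g$. The other terms of the sum contribute at most $e_g$, so $g$ is within $2e_g$ of $\gamma$. At least two thirds of the elements have $e_g\le3\varepsilon$, and every element is a product of two of them. Thus every $g$ is within $12\varepsilon$ of some $\iota(g)\in\Gamma$. Since $36\varepsilon<1$, the triangle inequality makes $\iota$ multiplicative and injective. ∎

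## Appendix B. Proof of Theorem 3

Here $\mathbb E\log\Lambda_{\{B\}}=j(s|B|)$ for every subset $B$ of an orbit. By (7), $j'(v)$ is the expectation of $\ell$ at the posterior mean of $\xi$, given a Poisson process of rate $\xi$ on $[0,v]$. Conditional Jensen shows that $j'$ is nondecreasing. By (8), $j'(v)\sim v\,\ell(\mathbb E\xi^2)$ as $v\to0$. By martingale convergence, $j'(v)\to I:=\mathbb E[\xi\log\xi]>0$ as $v\to\infty$. These facts show that (2) has a unique solution, and they give (3) and (5).

Write $A:=\mathrm{Gain}(G)=2\varrho V$, so that $\varrho\asymp1$. Since $j$ is convex and $j(0)=0$, we have $\varrho\ge\beta$ if $\beta>1$, and $\varrho\le\beta$ if $\beta<1$. By passing to subsequences, we may assume that $u$ converges in $[0,\infty]$. If the limit is positive, then $N\asymp V$.

A *competitor* is an action, free on both sides, of any group of order $m$. There are at most $\exp(O(\log^3m))=e^{o(V)}$ isomorphism classes of such groups (Pyber, 1993). Each has $|\mathcal A(G)|=e^{2V+o(V)}$ such actions. We fix a small $\delta>0$.

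### B.1. Where a competitor agrees with the truth

**Lemma 12.** *To each competitor one can assign a rectangle $R=\mathcal X_1\times\mathcal Y_1$, depending only on $\alpha$, $\alpha'$ and $\delta$, such that*
$$\sum_{z\notin R}|O(z)\cap O'(z)|\le4\delta mn^2.\tag{10}$$
*Moreover, the number of competitors with a given value of $q:=(|\mathcal X_1|+|\mathcal Y_1|)/(2n)$ is at most $\exp(2V(1-q)+4\delta V+o(V))$, uniformly in $q$.*

**Proof.** Let $\mathcal E:=\{(g,\gamma):b_{g\gamma}\ge\delta\}$, so that $|\mathcal E|\le m/\delta$. Say that $x$ *satisfies* $(g,\gamma)$ if $gx=\gamma*x$. It satisfies at most one pair for each $g$. Let $\mathcal X_1$ consist of the inputs that satisfy at least $\delta m$ pairs of $\mathcal E$. For $x\notin\mathcal X_1$,
$$\frac1n\sum_y|O(x,y)\cap O'(x,y)|=\sum_{(g,\gamma)\text{ satisfied by }x}b_{g\gamma}\le2\delta m .$$
Defining $\mathcal Y_1$ symmetrically gives (10).

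If $\mathcal X_1$ is nonempty, draw $k_0$ pairs independently and uniformly from $\mathcal E$. Fix $x\in\mathcal X_1$. As long as fewer than $1/\delta$ distinct pairs satisfied by $x$ have appeared, each draw gives a new one with probability at least $\delta^2/2$, for large $m$. So for some $k_0=k_0(\delta)$, there is an outcome in which all but $\delta n$ points of $\mathcal X_1$ satisfy at least $1/\delta$ distinct drawn pairs.

Join $x$ to $gx$, with label $\gamma$, whenever $x$ satisfies a drawn pair $(g,\gamma)$. At least $|\mathcal X_1|-\delta n$ points lie in components of size at least $1/\delta$. A spanning forest therefore has at least $|\mathcal X_1|-2\delta n$ edges. Given $\alpha$, this labelled forest is specified by $k_0$ pairs and $k_0$ subsets of $\mathcal X$. There are at most $m^{2k_0}2^{k_0n}=e^{O(n)}$ choices.

Do the same on $\mathcal Y$. The two forests have at least $2qn-4\delta n$ edges in total. Apply Lemma 9, and sum over forests and groups. ∎

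### B.2. Uniform decorrelation

When $u$ does not tend to zero, the next lemma replaces Lemma 8(1). Its proof tests a sum on a small random submatrix, in the spirit of Alon et al. (2003).

**Lemma 13.** *Attach i.i.d. random elements to the orbits, and let $\zeta(z)$ be the one attached to $O(z)$. Let $\psi$ be bounded uniformly in $n$, with mean zero on two independent copies. Then w.h.p., uniformly over all rectangles $R$ and all pairs $\varphi=(\sigma,\tau)$ of permutations of $\mathcal X$ and $\mathcal Y$,*
$$\sum_{z\in R:\ \varphi z\notin O(z)}\psi(\zeta(z),\zeta(\varphi z))=o(n^2).$$

**Proof.** Let $k:=\lceil\log^2n\rceil$. A *pattern* consists of inputs $x_i,x_i'$ and outputs $y_j,y_j'$ for $i,j\le k$, together with sets $I_0,J_0\subseteq\{1,\dots,k\}$. Put $z_{ij}:=(x_i,y_j)$ and $z'_{ij}:=(x_i',y_j')$. The pattern is *separated* if the sets of orbits $\{O(z_{ij}),O(z'_{ij})\}$ are disjoint for distinct $(i,j)$. Its *value* is
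$$k^{-2}\sum_{(i,j)\in I_0\times J_0:\ O(z_{ij})\ne O(z'_{ij})}\psi(\zeta(z_{ij}),\zeta(z'_{ij})).$$
For a separated pattern, the terms are independent and centred. By Hoeffding's inequality, the value exceeds $\varepsilon$ in modulus with probability at most $2e^{-c\varepsilon^2k^2}$. There are at most $(4n^4)^k=e^{o(k^2)}$ patterns, so w.h.p. this happens for no separated pattern.

Fix such a realisation, and any $R$ and $\varphi$. Draw the $x_i,y_j$ independently and uniformly. Set $x_i':=\sigma x_i$ and $y_j':=\tau y_j$, and let $I_0,J_0$ record membership in the sides of $R$. The expected value of this pattern is $n^{-2}$ times the sum in the lemma. An orbit meets each row and each column at most once, so the pattern fails to be separated with probability at most $4k^4/n$. Its expected value is therefore at most $\varepsilon+o(1)$ in modulus. ∎

### B.3. The likelihood of a competitor

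**Lemma 14.** *There are nonnegative variables $W_{\alpha'}$ of mean at most one such that, w.h.p., every competitor satisfies*
$$\Lambda_{\alpha'}\le W_{\alpha'}\exp\big(q^2A+C\sqrt\delta\,V\big).$$

**Proof.** For a rectangle $R$, let $\Lambda_R$ be the likelihood ratio of the block family $\{O\cap R\}_O$. It is the true density of the sample restricted to $R$.

*Step 1.* We show that w.h.p., for all of the at most $4^n$ rectangles,
$$\log\Lambda_R\le A|R|/n^2+o(V).\tag{11}$$
Convexity of $j$ gives $\mathbb E\log\Lambda_R=\sum_Oj(s|O\cap R|)\le A|R|/n^2$. For bounded $u$, Lemma 8(2) then proves (11).

If $u\to\infty$, let $\Lambda_R^L:=\prod_{z\in R}L(z)^{k_z}e^{-s(L(z)-1)}$. Given $L$, the ratio $\Lambda_R/\Lambda_R^L$ has mean one, so w.h.p. it is at most $e^{2n}$ for all $R$. By the Poisson Chernoff bound, $\log\Lambda_R^L$ is within $\varepsilon N$ of $s\sum_{z\in R}\ell(L(z))$, except with probability $2e^{-c_\varepsilon N}$. Apply Lemma 13 with $\zeta=L$, $\psi(v,v')=\ell(v)-I$ and $\varphi=(\mathrm{id},\tau)$, where $\tau$ has no fixed point. It gives $\sum_{z\in R}\ell(L(z))=I|R|+o(n^2)$ uniformly. Since $A\sim NI$, (11) follows.

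Now let $R$ be the rectangle of Lemma 12. As $|R|\le q^2n^2$, it remains to bound $\Lambda_{\alpha'}/\Lambda_R$ by $W_{\alpha'}e^{C\sqrt\delta V}$.

*Step 2: the case $u\to0$.* Use Lemma 7, with $f$ the predictor of $\Lambda_R$ and $f'=f^{\alpha'}$. Put $B:=O(z)\cap R$ if $z\in R$, and $B:=\emptyset$ otherwise. Then $f_t(z)=f_t^B(z)$. Let $B^+:=B\cup(O(z)\cap O'(z))$. By (6), we may replace $f^\alpha_t(z)$ by $f_t^{B^+}(z)$ in computing $\mathbb ES$.

The set $B^+\setminus B$ contains a point with probability at most $c_0s|B^+\setminus B|$. If it contains none, observing it changes the posterior weights by factors $1+O(s|B^+\setminus B|)$. Thus
$$\mathbb E|f_t^{B^+}(z)-f_t^B(z)|\le Cs|B^+\setminus B|.$$
The sum of $|B^+\setminus B|$ over $z$ counts the ordered pairs of cells that share both orbits and are not both in $R$. By (10), there are at most $8\delta mn^2$ of these. Hence $|\mathbb ES|\le C\delta s^2mn^2\le C\delta V$. Lemma 8(1) gives $S\le C\delta V$ for all competitors at once.

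*Step 3: the case $\lim u>0$.* Let $\Lambda'_R$ be the density of the sample on $R$ under $\alpha'$. Let $\nu_{O'}$ be the corresponding posterior law of the weight of $O'$, given the points in $R$. Then
$$\Lambda_{\alpha'}=\Lambda'_R\prod_{O'}\mathbb E_{v\sim\nu_{O'}}\prod_{z\in O'\setminus R}v^{k_z}e^{-s(v-1)} .$$
Put $T_{O'}:=\sum_{z\in O'\setminus R}(L(z)-1)$. Since $\mathbb E[v^{k_z}\mid L]=e^{sL(z)(v-1)}$, we get
$$\mathbb E[\Lambda_{\alpha'}\mid L,\text{ the points in }R]\le\Lambda_R'\exp\Big(c_0s\sum_{O'}|T_{O'}|\Big).\tag{12}$$
Moreover,
$$\sum_{O'}T_{O'}^2=\sum_\gamma\ \sum_{z\notin R,\ \gamma*z\notin R}(L(z)-1)(L(\gamma*z)-1).$$
By (10), the terms with $\gamma*z\in O(z)$ contribute at most $C\delta mn^2$. For each $\gamma$, the indicator of $\{z\notin R,\ \gamma*z\notin R\}$ is a signed sum of four indicators of rectangles. So by Lemma 13 the other terms contribute at most $\delta mn^2$, for all competitors, on an event $\mathcal G$ that depends only on $L$ and holds w.h.p.

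On $\mathcal G$, Cauchy–Schwarz gives $\sum_{O'}|T_{O'}|\le C\sqrt\delta\,n^2$. The exponent in (12) is then at most $C\sqrt\delta\,V$. Since $\mathbb E[\Lambda'_R/\Lambda_R]=1$, we may take $W_{\alpha'}:=\mathbf 1_{\mathcal G}\,e^{-C\sqrt\delta V}\Lambda_{\alpha'}/\Lambda_R$. ∎

### B.4. Conclusion of the proof

Combine Lemmas 12 and 14 with Markov's inequality. W.h.p., for each of the $2n+1$ values of $q$,
$$\frac1{|\mathcal A(G)|}\sum_{\alpha'\text{ with value }q}\Lambda_{\alpha'}\le\exp\big(2V(\varrho q^2-q)+C\sqrt\delta\,V\big).\tag{13}$$

*Point 1.* The maximum of $\varrho q^2-q$ on $[0,1]$ is $(\varrho-1)_+$. As $\delta$ is arbitrary, Lemma 10 gives $D(P\|Q)\le(A-2V)_++o(V)$. The subgroups $\{e\}$ and $G$ show that the maximum in (1) is at least $(A-2V)_+$. The reverse inequality in (1) is the first part of Lemma 10.

*Point 3.* Let $\alpha'$ be drawn from the posterior, independently of $\alpha$ given $\mathcal D$. Since $\mathbb E[1/\bar\Lambda]=1$, w.h.p. $\bar\Lambda\ge e^{-o(V)}$. Also $\varrho q^2-q\le-(1-\beta)q$. So (13) shows that w.h.p. $q\le C\sqrt\delta$. By (10), $\mathrm{ov}(\alpha')\le q^2+4\delta$, and hence $\mathbb E\,\mathrm{ov}(\alpha')\to0$.

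Put $\pi(z,z'):=\Pr(z'\in Gz\mid\mathcal D)$. Then $\mathbb E\sum\pi(z,z')^2=mn^2\,\mathbb E\,\mathrm{ov}(\alpha')$. An estimator selects at most $mn^2$ pairs $(z,z')$. By Cauchy–Schwarz, the expected number of correct pairs is $o(mn^2)$.

*Point 2.* By Lemma 8(3), a maximum likelihood competitor has $\Lambda_{\alpha'}\ge\Lambda_\alpha\ge e^{A-o(V)}$ w.h.p. Since $\varrho q^2-q\le q(\varrho-1)$, (13) forces $1-q\le C\sqrt\delta$. By Lemma 12, the competitors satisfying this inequality form a set $\mathcal C$ of size at most $e^{C\sqrt\delta V}$, which does not depend on the sample.

Use the second identity of Lemma 7, with $f=f^\alpha$ and $f'=f^{\alpha'}$. The predictor $f'$ is constant on each $O'$, so
$$S'\le-c\int(f-f')^2\le-cF,\qquad F:=\frac1{2m}\sum_\gamma\int\big(f_t(z)-f_t(\gamma*z)\big)^2 .$$
The values of $f_t$ are constant on true orbits and independent across them. Using (7) and $\ell(r)\le(r-1)^2$,
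$$\mathbb EF=(1-\mathrm{ov}(\alpha'))\int\mathbb E(f-1)^2\ge(1-\mathrm{ov}(\alpha'))A .$$
W.h.p., $F=\mathbb EF+o(V)$ for all competitors. If $u\to0$, this is Lemma 8(1). Otherwise it is Lemma 13, with $\zeta(z)$ the path $t\mapsto f_t(z)$, and $\psi$ the centred time average of the squared difference of two paths.

By Markov's inequality, w.h.p. $W'\le e^{C\sqrt\delta V}$ throughout $\mathcal C$. So every $\alpha'\in\mathcal C$ with $\mathrm{ov}(\alpha')\le1-\varepsilon$ satisfies
$$\log(\Lambda_{\alpha'}/\Lambda_\alpha)\le(C\sqrt\delta-c\varepsilon)V.$$
For small $\delta$ this is negative, so $\alpha'$ is not a maximiser. The overlap of the maximiser therefore tends to one, and Lemma 11 completes the proof. ∎

## Appendix C. Proof of Theorem 6

Here $m$ is fixed, $u\to0$ and $n^2s^2/2=\theta V$. So (5) holds, and (9) gives
$$\mathrm{Gain}(H)-\mathrm{Cost}(H)=V\Phi_\theta(H)+o(V).$$
Write $\Phi^*:=\max_H\Phi_\theta(H)$.

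### C.1. From partitions to subgroups

A competitor may agree with the truth on arbitrary parts of the orbits. To allow for this, consider the lattice of pairs $\pi=(\pi_1,\pi_2)$, where $\pi_1$ partitions $G$ and $\pi_2$ partitions $G/K$. Finer pairs are smaller. Let $a_g(\pi_i)$ be the fraction of elements $h$ for which $h$ and $gh$ lie in one block of $\pi_i$. Put
$$U(\pi):=\sum_gw_g\,a_g(\pi_1)a_g(\pi_2),\qquad\Psi_\theta(\pi):=\theta U(\pi)-2+\frac{|\pi_1|}{|G|}+\frac{|\pi_2|}{|G/K|},$$
where $|\pi_i|$ is the number of blocks. Let $\pi^H$ be the pair of partitions into $H$-orbits under left multiplication. Then $\Psi_\theta(\pi^H)=\Phi_\theta(H)$.

**Lemma 15.** *We have $\max\Psi_\theta=\Phi^*$, and point 2 of Theorem 6 holds. For non-critical $\theta$, the only maximiser of $\Psi_\theta$ is $\pi^{H_\theta}$, and $H_\theta$ is generated by its elements with $r_h\ne1$.*

**Proof.** We first check supermodularity:
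$$\Psi_\theta(\pi\vee\pi')+\Psi_\theta(\pi\wedge\pi')\ge\Psi_\theta(\pi)+\Psi_\theta(\pi').$$
The function $U$ is a nonnegative combination of indicators of sets of the form $\{\pi:\pi\ge\pi_0\}$, and each such indicator is supermodular. For the block counts, form the bipartite graph joining the blocks of $\pi_i$ to the blocks of $\pi'_i$ that they meet. It has $|\pi_i|+|\pi_i'|$ vertices, $|\pi_i\wedge\pi_i'|$ edges and $|\pi_i\vee\pi'_i|$ components. In any graph, the numbers of edges and components add up to at least the number of vertices.

The maximisers therefore form a sublattice, with a finest and a coarsest element. Right translations of $G$, and separately of $G/K$, preserve $\Psi_\theta$, so they fix both elements. Each of the two thus consists of the right cosets of subgroups $H\le G$ and $H'/K\le G/K$. Its value is
$$\theta\sum_{g\in H\cap H'}w_g-2+\frac1{|H|}+\frac1{[H':K]}.$$
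Replacing $(H,H')$ by $(H\cap H',(H\cap H')K)$ increases this value unless $H'=HK$. So the two extreme maximisers are $\pi^{H^-_\theta}$ and $\pi^{H^+_\theta}$ for some subgroups $H_\theta^-\le H_\theta^+$.

Let $\pi,\pi'$ be maximisers at $\theta<\theta'$. Then
$$0\ge\Psi_{\theta'}(\pi\vee\pi')-\Psi_{\theta'}(\pi')\ge\big[\Psi_\theta(\pi)-\Psi_\theta(\pi\wedge\pi')\big]+(\theta'-\theta)\big[U(\pi)-U(\pi\wedge\pi')\big].$$
Both brackets are nonnegative, so both vanish. Hence $\pi$ and $\pi\wedge\pi'$ have the same block counts, which means that $\pi\le\pi'$. Thus $H^+_\theta\le H^-_{\theta'}$. A chain of subgroups has at most $\log_2m$ strict steps, so $H_\theta^-=H_\theta^+$ except at that many values of $\theta$.

Finally, replacing $H_\theta$ by the subgroup generated by its elements with $w_h>0$ preserves the sum in $\Phi_\theta$. If this subgroup were proper, it would have a smaller cost. ∎

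From now on, $H$ is a maximiser of $\Phi_\theta$. For non-critical $\theta$, let $\Delta>0$ be the gap between the largest and second largest values of $\Psi_\theta$. For critical $\theta$, put $\Delta:=0$.

### C.2. A bound for all local codes

In this subsection a *code* is an admissible action $\alpha'$ of a group $\Gamma$ of order at most $M$, together with a predictor $f'$ that takes values in $[1/M,M]$ and is local to its orbits. Its *trace* $\omega$ is the common refinement of the orbit partitions of $\alpha$ and $\alpha'$ on $\mathcal X\sqcup\mathcal Y$. There are $e^{O(n)}$ possible traces.

Call a cell $(x,y)$ *good* if $\omega$ coincides with the partition into $H$-orbits on both $Gx$ and $Gy$. Let $d(\omega)$ be the fraction of cells that are not good.

**Lemma 16.** *Fix a family of codes with $n^{O(1)}$ predictors per action. Then w.h.p., uniformly in $\omega$,*
$$\sum_{\text{codes with trace }\omega}e^{-\mathrm{Cost}(\Gamma)}\Lambda[f']\le\exp\big(V(\Phi^*-\Delta\,d(\omega))+o(V)\big).$$

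**Proof.** Let $\mathcal B$ be the partition in which $(x,y)$ and $(gx,gy)$ share a block when $x,gx$ share a block of $\omega$ and so do $y,gy$. For a code with trace $\omega$, the set $O(z)\cap O'(z)$ lies in the block of $z$.

Apply Lemma 7 with $f=f^{\mathcal B}$. The quantity $(f'_t(z)-f_t(z))/f_t(z)$ depends only on points in that block or outside $O(z)$. By (6), $\mathbb ES=0$. There are $e^{O(V)}$ codes and $e^{O(n)}$ traces. So Lemma 8 gives, w.h.p. for all codes,
$$\Lambda[f']\le W\exp\big(\mathbb E\log\Lambda_{\mathcal B}+o(V)\big),$$
where each code's variable $W$ has mean one.

A spanning forest of $\omega$ has $2n-|\omega|$ edges and at most $M^{2n}$ labellings. Lemma 9 therefore yields
$$\sum_{\text{codes with trace }\omega}e^{-\mathrm{Cost}(\Gamma)}\le e^{O(n)}n^{-(2n-|\omega|)}.\tag{14}$$
By Markov's inequality, the same bound holds w.h.p. for all traces with the factors $W$ inserted.

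Identify each orbit in $\mathcal X$ with $G$, and each orbit in $\mathcal Y$ with $G/K$. On each pair of such orbits, $\omega$ induces a pair of partitions $\pi$. By (9),
$$\mathbb E\log\Lambda_{\mathcal B}-(2n-|\omega|)\log n=V\cdot\operatorname{average}\Psi_\theta(\pi)+o(V),$$
where the average is over these pairs of orbits. By Lemma 15, it is at most $\Phi^*-\Delta\,d(\omega)$. ∎

### C.3. Conclusion of the proof

*Point 1.* Apply Lemma 16 to the codes $(\alpha',f^{\alpha'})$ with $\alpha'\in\mathcal A(G)$, and sum over traces. This gives $\log\bar\Lambda\le V\Phi^*+o(V)$ w.h.p. Lemma 10 supplies both inequalities for $D(P\|Q)$.

*Point 4.* Lemmas 10 and 8(2) give $\log\bar\Lambda\ge V\Phi^*-o(V)$ w.h.p. By Lemma 16, the posterior mass of the actions with $d(\omega)\ge\delta$ is then at most $e^{-\Delta\delta V+o(V)}$. So a posterior draw $\alpha'$ satisfies $\mathbb E\,d(\omega)\to0$.

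Put $\pi(x,x'):=\Pr(x'\in Gx\setminus Hx\mid\mathcal D)$. If this event holds for both $\alpha$ and $\alpha'$, then no cell in row $x$ is good. The two actions are i.i.d. given $\mathcal D$, so
$$\mathbb E\sum_{x,x'}\pi(x,x')^2\le mn\,\mathbb E\,d(\omega)=o(n).$$
Cauchy–Schwarz gives $\mathbb E\sum_x\pi(x,\hat\sigma(x))=o(n)$. The proof for $\mathcal Y$ is the same.

*Point 3.* We proceed in three steps.

*Step 1: a good candidate exists.* Take the action $\alpha|_H$, with each $r'_h$ within $1/n$ of $r_h$, and call its predictor $f^*$. By (8), $\mathbb E(f^H_t(z)-f^*_t(z))^2=O(u^2)$. Apply Lemma 7 with $f=f^*$ and $f'=f^H$. By (6),
$$\mathbb ES=\int\mathbb E\frac{(f^H-f^*)^2}{f^*}=O(Nu^2)=o(V).$$
Lemma 8 and Markov's inequality give, w.h.p.,
$$\log\Lambda[f^*]\ge\log\Lambda_H-o(V)=\mathrm{Gain}(H)-o(V).\tag{15}$$

*Step 2: the selected candidate has almost the right trace.* Its score is at least that of $f^*$. Applying Lemma 16 to the candidates of Definition 5, we obtain
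$$\Delta\,d(\omega)V+\eta\,\mathrm{Cost}(\Gamma)\le\eta\,\mathrm{Cost}(H)+o(V).\tag{16}$$
Take $\eta\le\Delta/3$. As $\mathrm{Cost}(H)<2V$, we get $d(\omega)<1$, so some cell is good. The orbits of $\Gamma$ are then at least as large as those of $H$, both on $\mathcal X$ and on $\mathcal Y$. The ratio $\mathrm{Cost}(\Gamma)/V$ takes finitely many values and increases strictly with each orbit size. So (16) forces equality of the sizes on both sides, and then $d(\omega)=o(1)$.

*Step 3: it has almost the right orbits of cells.* Let $\mathcal C$ be the set of candidates with these orbit sizes and with $d(\omega)\le\delta$. For them, $(2n-|\omega|)\log n\ge(1-\delta)\mathrm{Cost}(H)$. Hence (14) gives $|\mathcal C|\le e^{2\delta V+O(n)}$.

For a candidate in $\mathcal C$ with predictor $f'$, use the second identity of Lemma 7 with $f=f^H$. If $z$ is good, freeness on $\mathcal X$ gives $O(z)\cap O'(z)\subseteq Hz$. By (6), such a cell contributes zero to the mean of the first integral in $S'$. The other cells contribute at most $C\delta V$ in total, because $\mathbb E|f^\alpha_t(z)-f^H_t(z)|=O(u)$.

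Suppose that for some $h\in H$ with $r_h\ne1$, at least $\varepsilon n^2$ cells satisfy $hz\notin O'(z)$. For such a cell, with probability at least $ct$, the set $O(z)\cup O'(z)$ contains exactly one point before time $t$, located at $hz$. In that event $f'_t(z)=1$, whereas $f_t^H(z)=r_h+O(u)$. Therefore
$$\mathbb ES'\le(C\delta-c\varepsilon)V.$$
By Lemma 8(1) and Markov's inequality, w.h.p. $S'\le\mathbb ES'+o(V)$ and $W'\le e^{3\delta V}$ throughout $\mathcal C$. For $\delta$ small in terms of $\varepsilon$, every such candidate then satisfies
$$\log\Lambda[f']\le\log\Lambda_H-c\varepsilon V.$$
It has the same penalty as $f^*$, so by (15) it is not selected.

The selected candidate thus has $hz\in O'(z)$ for all but $o(n^2)$ cells, for each $h\in H$ with $r_h\ne1$. These elements generate $H$ by Lemma 15, so the same holds for every $h\in H$. Since $|\Gamma|=|H|$, we conclude that $O'(z)=Hz$ for all but $o(n^2)$ cells.

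If $H\cap K=\{e\}$, Step 2 shows that $\Gamma$ also acts freely on $\mathcal Y$. Lemma 11, applied to $H$, then shows that the candidate recovers $H$. ∎
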